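\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\add}{\mathrm{add}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\title{Does Slow Feature Analysis determine\\the Successor Representation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When slow feature analysis (SFA) with a discounted temporal filter is applied to a Markov chain, it diagonalizes the average of the successor representation (SR) and its time reversal. This averaging seems to erase the directed structure of behaviour. This work proves that in planar environments it erases only the overall direction of time. For \emph{every} policy in a gridworld without islands, and all but finitely many discount factors, one run of SFA together with the probabilities of staying in place determines SR up to time reversal. For \emph{every} smooth non-degenerate diffusion in a planar arena, one run suffices at every discount rate. The gridworld result can fail in the presence of a single island, and it fails in four dimensions. For arbitrary finite chains, the ambiguities that remain after observing all time-lags are classified, and none of them changes the eigenvalues or singular values of SR. Finally, the symmetrized SR is shown not to be the SR of any Markov chain in general, which answers a question of Seabrook and Wiskott.
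\end{abstract}

\tableofcontents

\section{Introduction}

Two principles have shaped much of the work on how an agent can learn a map of its surroundings from its own movement. According to the first, a good representation changes slowly. According to the second, a good representation predicts what comes next. Slow feature analysis (SFA) implements the first principle \citep{Wiskott2002}, and the successor representation (SR) implements the second \citep{Dayan1993}. Both have been used to model place- and grid-cells \citep{Franzius2007,Stachenfeld2017}, which raises the question of whether they carry the same information.

\citet{Seabrook2024} settled one direction of this question. They showed that, for one-hot trajectories of a Markov chain, a linearly filtered variant of SFA diagonalizes the matrix $M_\add$, which is the average of the SR matrix and its time reversal. Hence SR determines the slow features. The converse is immediate for a reversible chain, where $M_\add$ equals the SR matrix. However, an agent that runs laps, follows walls, or returns home by a different route is not reversible. For such an agent, a slowness objective cannot distinguish a transition from $x$ to $y$ from a transition from $y$ to $x$. It is therefore natural to expect that SFA describes a reversible surrogate of the behaviour and that the net flows of probability are lost.

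This paper shows that in planar environments the net flows are not lost. They are determined everywhere, in both size and direction, up to a single global sign. This sign can never be recovered, since a movie and the same movie played backwards have the same slow features. Once it is supplied, the slow features and their eigenvalues determine the forward SR, and with it the value function of every reward. The main theorems make no genericity assumption on the policy, so they cover symmetric policies with degenerate spectra, one-way moves, and flows that are confined to distant rooms. Statements of this kind are false for general Markov chains, and their proofs rely on the geometry of the plane.

Sections~\ref{sec:SR} and~\ref{sec:SFA} collect the required facts about SR and SFA. Section~\ref{sec:Results} states the results for gridworlds, continuous arenas, and general chains. Section~\ref{sec:Disc} relates them to earlier work and lists what remains open. The proofs are given in the appendices.

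\section{Successor Representation (SR)}
\label{sec:SR}

\subsection{Definition of SR}

A fixed policy in a finite Markov decision process induces a transition matrix $P$ on $N$ states. All chains in this paper are irreducible, so $P$ has a unique stationary distribution $\pi$, which is positive. With $\Pi=\operatorname{diag}(\pi)$, define for any matrix $X$
\begin{equation}
X^*=\Pi^{-1}X^T\Pi,\qquad X_\add=\tfrac12(X+X^*).
\end{equation}
For real $X$, the matrix $X^*$ is the adjoint in $L^2(\pi)$, and orthogonality and singular values always refer to this space. The time reversal of the chain is $P^*$. For a discount factor $\gamma\in(0,1)$, the SR matrix and its symmetrization are
\begin{equation}
M(\gamma)=(I-\gamma P)^{-1},\qquad M_\add(\gamma)=\sum_{\tau=0}^\infty\gamma^\tau(P^\tau)_\add .
\end{equation}
A reward vector $r$ has the value function $Mr$. The SR of the reversed chain is $M^*$, which is also called the predecessor representation.

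\subsection{Additive reversibilization and currents}

Split the transition matrix as
\begin{equation}
P=S+A,\qquad S=P_\add,\qquad A=\tfrac12(P-P^*).
\end{equation}
The matrix $S$ is the additive reversibilization. The number $2\pi_xA(x,y)=\pi_xP(x,y)-\pi_yP(y,x)$ is the stationary \emph{current} from $x$ to $y$. Currents are conserved, i.e.\ $A\one=0$, and reversing time replaces $A$ by $-A$.

Although $S$ contains no trace of the currents, $M_\add$ does. Indeed,
\[
M_\add(\gamma)=(I-\gamma P)^{-1}(I-\gamma S)(I-\gamma P^*)^{-1},
\]
and inverting this product gives
\begin{equation}
\label{eq:inverse}
M_\add(\gamma)^{-1}=I-\gamma S-\gamma^2A(I-\gamma S)^{-1}A .
\end{equation}
This is a classical identity for the symmetric part of an inverse \citep[see][]{Mathias1992}. It holds for complex matrices as well, whenever the inverses exist. Since inversion of power series respects truncation, it shows that for $m\geq0$
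\begin{equation}
\label{eq:moments}
P_\add,\ (P^2)_\add,\ \dots,\ (P^{m+2})_\add
\quad\text{and}\quad
S,\ A^2,\ ASA,\ \dots,\ AS^mA
\quad\text{determine each other.}
\end{equation}

\section{Slow Feature Analysis (SFA)}
\label{sec:SFA}

\subsection{Variants of SFA}

Let $s_t$ be a trajectory of the chain. With a one-hot input, the linear outputs are the signals $y(t)=w(s_t)$, where $w$ is any function on the states. SFA selects outputs one after another, subject to $\langle y_iy_j\rangle_t=\delta_{ij}$. In the terminology of \citet{Seabrook2024}, the variant $\tau$SFA maximizes $\langle y(t)y(t+\tau)\rangle_t$, with $\tau=1$ being equivalent to classical SFA. The variant LFSFA, or linear filtering SFA \citep{Blaschke2006}, maximizes $\sum_\tau\gamma^\tau\langle y(t)y(t+\tau)\rangle_t$.

\citet[Section 4.2.2]{Seabrook2024} prove that for long trajectories these problems become
\begin{equation}
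\label{eq:limits}
(P^\tau)_\add W=W\Lambda\quad(\tau\text{SFA}),\qquad\qquad
M_\add(\gamma)W=W\Lambda\quad(\text{LFSFA}),
\end{equation}
where the columns of $W$ are the features and $\Lambda$ contains their objective values. The current paper works in this limit, and takes the horizon of the LFSFA filter to be infinite. Imposing a zero mean constraint only removes the constant feature.

\subsection{The inverse problem}

A \emph{run} of SFA means a full solution $(W,\Lambda)$ of one problem in \eqref{eq:limits}. Knowing a run is the same as knowing the matrix $W\Lambda W^{-1}$. The question is thus which other chains $Q$ produce the same matrix $M_\add(\gamma)$, or the same matrices $(P^\tau)_\add$, as $P$. The choice $Q=P^*$ always does.

Note that $\pi$ is the left Perron vector of both $P_\add$ and $M_\add(\gamma)$. Two chains that share either matrix therefore share $\pi$, and the operation $X\mapsto X^*$ is the same for both.

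\section{Results}
\label{sec:Results}

\subsection{Gridworlds}
\label{sec:grid}

A \emph{gridworld} is a finite connected subgraph $\Gamma$ of the square lattice $\mathbb Z^2$, in which missing edges and vertices represent walls. Its graph distance is denoted by $d$. The gridworld has \emph{no islands} if every lattice vertex and edge enclosed by a cycle of $\Gamma$ belongs to $\Gamma$. This includes open fields of any shape, as well as all layouts of rooms and corridors whose walls are attached to the outer boundary.

A matrix $X$ is \emph{local} if $X(x,y)=0$ whenever $d(x,y)\geq2$. A \emph{policy on $\Gamma$} is identified with its transition matrix, i.e.\ with an irreducible local chain $P$ that uses each edge in at least one direction. The diagonal entries $P(x,x)$ are its \emph{staying probabilities}. The results hold under either of two conditions:
\begin{itemize}
\item[(H1)] $\Gamma$ has no islands, and $P$ is any policy on $\Gamma$.
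\item[(H2)] $\Gamma$ is any gridworld, and $P$ is a policy with non-zero current on each edge that lies on a cycle.
\end{itemize}
In every gridworld, (H2) holds for almost every policy. This is because the current on an edge of a cycle is a rational function of the transition probabilities that is not identically zero.

\begin{theorem}
\label{thm:main}
Assume \textup{(H1)} or \textup{(H2)}. Then there are a finite set $F\subset(0,1)$ and a number $\gamma_0>0$, both depending on $P$, with the following property. Let $Q$ be an irreducible local chain that has the same matrix $M_\add(\gamma)$ as $P$ for one value of $\gamma$. If either
\begin{enumerate}
\item $\gamma\notin F$ and $Q$ has the same staying probabilities as $P$, or
\item $\gamma<\gamma_0$,
\end{enumerate}
then $Q=P$ or $Q=P^*$ (proof: see Appendix~\ref{app:main}).
\end{theorem}

\noindent In words, one run of LFSFA determines the unordered pair $\{M,M^*\}$. If the policy is not reversible, the direction of the current on any one edge that carries a current selects $M$ from this pair. The staying probabilities in the first case are known in advance if the agent never pauses or pauses at a known rate. Otherwise they can be read from classical SFA, since they form the diagonal of $P_\add$.

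For $\tau$SFA there is a corresponding result, which needs neither side information nor prior knowledge of the gridworld:

\begin{theorem}
\label{thm:lags}
Assume \textup{(H1)} or \textup{(H2)}, and let $Q$ be any irreducible chain on the same states. If
\[
(Q^\tau)_\add=(P^\tau)_\add\qquad\text{for }1\leq\tau\leq\max(2,\operatorname{diam}\Gamma),
\]
then $Q=P$ or $Q=P^*$. For a policy on any gridworld whose current-carrying edges form a connected graph, the time-lags $\tau=1,2$ suffice (proof: see Appendix~\ref{app:lags}).
\end{theorem}

\noindent Two geometric facts underlie these theorems. Call a connected component of the current-carrying edges a \emph{vortex}. Firstly, the matrix $A^2$ determines each vortex up to its sense of rotation. Secondly, no proper non-empty subset of the vortices can be reversed without a visible effect. The second fact is the more delicate one. The interaction of two groups of vortices is a sum of terms of both signs, and it must be shown that no tuning of the policy makes them all cancel.

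\subsection{Continuous arenas}

Let $\Omega\subset\mathbb R^2$ be a bounded connected domain with smooth boundary, which may contain obstacles. Consider the diffusion with generator
\begin{equation}
\label{eq:generator}
\mathcal Lf=\frac1\pi\Big(\operatorname{div}(\pi a\nabla f)+j\cdot\nabla f\Big)
\end{equation}
and conormal reflection at the boundary. Here $\pi>0$ is the stationary density, $a$ is a symmetric positive definite matrix field, and the current $j$ is divergence-free and tangent to $\partial\Omega$. All three are smooth on $\overline\Omega$. Any smooth drift can be written in this form.

For a discount rate $\lambda>0$, the SR is the operator $M=(\lambda-\mathcal L)^{-1}$ on $L^2(\pi)$. Its adjoint is obtained by replacing $j$ with $-j$. With an unrestricted function space, the LFSFA objective is
\[
\int_0^\infty e^{-\lambda\tau}\,\mathbb E\big[w(s_0)w(s_\tau)\big]\,d\tau=\langle w,M_\add w\rangle_{L^2(\pi)},
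\]
and the constraints are given by $\pi$. In this setting, all exceptions in Theorem~\ref{thm:main} disappear:

\begin{theorem}
\label{thm:diffusion}
Suppose that two diffusions $(\pi,a,j)$ and $(\pi,a',j')$ in $\Omega$ have the same operator $M_\add$ for one $\lambda>0$. Then $a'=a$, and either $j'=j$ throughout $\Omega$ or $j'=-j$ throughout $\Omega$ (proof: see Appendix~\ref{app:diffusion}).
\end{theorem}

\subsection{General Markov chains}

Without spatial structure, one run cannot be enough in general, because a chain has $N(N-1)$ parameters and the symmetric matrix $\Pi M_\add$ has only about half as many. The following examples show that even all runs together can be insufficient, in environments very close to those of Section~\ref{sec:grid}. In both, $\pi$ is uniform, and $S$ assigns probability $1/5$ to each edge and the remainder to staying in place. By \eqref{eq:moments}, the chains $S+B+C$ and $S+B-C$, with $B$ and $C$ antisymmetric, have the same runs for all $\tau$ and $\gamma$ if
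\begin{equation}
\label{eq:invisible}
BS^kC+CS^kB=0\qquad\text{for all }k\geq0 .
\end{equation}

\paragraph{One island.} Take the boundary cycle of the square $[0,2]^2$, join the centre $(1,1)$ only to $(0,1)$ and $(1,0)$, and attach the unit square $[2,3]^2$ at $(2,2)$. This gridworld has 12 states and one island. Let $B$ and $C$ circulate around $[0,1]^2$ and $[2,3]^2$, respectively, with entries $\pm1/10$. Consider two graph automorphisms: the diagonal reflection applied to $[0,2]^2$ only, and the exchange of $(0,0)$ with $(1,1)$. Functions in the range of $C$ are invariant under both, $S$ preserves this invariance, and $B$ annihilates invariant functions. Hence $BS^kC=0$, and transposing gives \eqref{eq:invisible}. The assumption of no islands therefore cannot be dropped from (H1).

\paragraph{Four dimensions.} The box $\{0,1\}^4$ is the product of two 4-cycles. On a 4-cycle, let $R$ be the shift, let $J=R-R^{-1}$, and let $D=\operatorname{diag}(1,-1,1,-1)$. Put $B=J\otimes D/10$ and $C=I\otimes J/10$. Since $J(R+R^{-1})=0$, one has $BS^kC=5^{-k}BC$ and $CS^kB=5^{-k}CB$. Since $DJ=-JD$, condition \eqref{eq:invisible} follows. Here there are no walls, and every edge carries a current.

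\medskip
The next result describes all ambiguities of this kind:

\begin{theorem}
\label{thm:general}
Two irreducible chains $P=S+A$ and $Q$ on the same states satisfy $(Q^\tau)_\add=(P^\tau)_\add$ for all $\tau$ if and only if they have the same stationary distribution and
\begin{equation}
\label{eq:normalform}
Q=V\big((I-E)P+EP^*\big)V^{-1},
\end{equation}
where $E$ is an orthogonal projection commuting with $P$, and $V$ is an orthogonal map that commutes with $S$ and $E$ and satisfies $VA=AV^{-1}$. In this case, the SR matrices of $P$ and $Q$ have the same eigenvalues and the same singular values for every $\gamma$ (proof: see Appendix~\ref{app:general}).
\end{theorem}

\noindent Thus the only changes that escape SFA are reversing time on a reducing subspace and rotating within the eigenspaces of $S$. In particular, for every chain, SFA determines the error of the best rank-$k$ approximation of the forward SR in $L^2(\pi)$.

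\subsection{The symmetrized SR is generally not an SR}

\citet[Section 2.3.3]{Seabrook2024} leave open whether $M_\add$ is the SR of some reversible chain. The interaction between vortices gives a negative answer, even if that chain may jump between arbitrary states:

\begin{theorem}
\label{thm:notSR}
Assume \textup{(H1)} or \textup{(H2)}, and suppose that the current-carrying edges split into two non-empty groups at distance at least $2$ from each other. Then, for all but finitely many $\gamma$, the matrix $M_\add(\gamma)$ is not the SR of any Markov chain with any discount factor (proof: see Appendix~\ref{app:notSR}).
\end{theorem}

\section{Discussion}
\label{sec:Disc}

\subsection{Key contributions}

Theorems~\ref{thm:main}, \ref{thm:lags}, and~\ref{thm:diffusion} are converses to the limit theorems of \citet{Seabrook2024}. Together with those theorems, they show that slowness and prediction carry the same information about planar behaviour, apart from the direction of time. The examples show that this equivalence depends on the geometry of the environment, and Theorem~\ref{thm:general} identifies what survives without any geometry. Theorem~\ref{thm:notSR} shows that LFSFA cannot in general be interpreted as computing the SR of a reversible surrogate.

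\subsection{Relation to prior work}

\subsubsection{Conceptual relations}

Classical SFA is related to graph Laplacians \citep{Sprekeler2011}, and for one-hot inputs it depends on the chain only through $S$. The same is true of the symmetrized representation $(I-\gamma S)^{-1}$ studied by \citet{Keck2024}. In both cases, policies that differ only in their currents are indistinguishable. The present results show that the order of operations matters: symmetrizing before summing over time removes the currents, whereas symmetrizing afterwards retains them up to sign. For example, a Hebbian rule with the symmetric window $\gamma^{|\tau|}$ accumulates the matrix $2\Pi M_\add-\Pi$ from one-hot inputs, so its symmetric weights contain the same information as a run of LFSFA.

The matrix $M_\add$ also arises in the work of \citet{Ollivier2025}, who derives its eigenvectors as optimal base features for strongly regularized successor features in deterministic environments as $\gamma\to1$. That result concerns the usefulness of the leading features, rather than the recovery of the dynamics.

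\subsubsection{Technical relations}

The closest identifiability results concern different data. \citet{Ji2026} asks whether the temporal direction of a predictive map can be inferred from neural measurements in a known task. That work shows that forward and backward SRs can have the same row distances, and that independent rotation blocks can be reversed separately, which is the mechanism expressed by $E$ in \eqref{eq:normalform}. \citet{Pemmasani2026} studies what the law of the occupation times of a chain determines, in terms of time reversal and principal minors. The latter are known to determine a matrix up to transposition and diagonal similarity under a rank condition \citep{Loewy1986}. By contrast, the present results use only symmetrized second moments, and under (H1) they require no non-degeneracy condition on the policy.

Several tools in the proofs are borrowed. Besides the identity \eqref{eq:inverse}, these are the median property of squaregraphs \citep[see][]{Bandelt2010}, Chevalley's theorem on constructible sets, and unique continuation \citep{Aronszajn1957}. Sweeping a grid from a corner resembles layer peeling for resistor networks \citep{Curtis1990}, and oscillating test functions are a standard device in inverse problems.

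\subsection{Future perspectives}

The theorems concern exact limits and use all features. They give no bound on the amount of data required, and no guarantee when only the slowest features are kept. For two vortices at distance $k$, the relative sense of rotation cannot appear before time-lag $k+2$, so any stability estimate has to depend on this distance. It is also not known whether the exceptional set $F$, or the knowledge of the staying probabilities, is really needed in Theorem~\ref{thm:main}. Lastly, the case of three-dimensional boxes lies between the planar theorem and the four-dimensional counterexample, and remains open.

\appendix

\section{Circulations in gridworlds}

A \emph{circulation} is a local matrix $X$ with $X^*=-X$ and $X\one=0$. Complex entries are allowed, and $X^*=\Pi^{-1}X^T\Pi$ involves no complex conjugation. An \emph{$X$-edge} is an edge $xy$ with $X(x,y)\neq0$, and $\supp X$ is the set of endpoints of the $X$-edges. Since $X$ has zero diagonal and zero row sums, each state in $\supp X$ lies on at least two $X$-edges. The unit vectors of the lattice are denoted by $e_1$ (east) and $e_2$ (north).

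\subsection{Overlapping circulations}

\begin{lemma}
\label{lem:parity}
Let $X$ be a linear combination of products of two circulations. If $X(x,y)=0$ whenever $d(x,y)=2$, then $X=0$.
\end{lemma}

\begin{proof}
As $\Gamma$ is bipartite, $X(x,y)$ can be non-zero only if $d(x,y)\in\{0,2\}$. Hence $X$ is diagonal, and $X\one=0$ gives $X=0$.
\end{proof}

\begin{lemma}
\label{lem:sweep}
In any gridworld, two circulations with $BC+CB=0$ have disjoint supports.
\end{lemma}

\begin{proof}
Put $v(x,y)=\pi_x\big(B(x,y),C(x,y)\big)\in\mathbb C^2$, with $v=0$ on missing lattice edges. Then $v(y,x)=-v(x,y)$ and $\sum_yv(x,y)=0$. In terms of the symmetric form $[v,w]=v_1w_2+v_2w_1$, the hypothesis reads
\begin{equation}
\label{eq:bracket}
\sum_y\frac{[v(x,y),v(y,z)]}{\pi_y}=0\qquad\text{for all }x,z.
\end{equation}
It suffices to show that the bracket vanishes for any two edges with a common endpoint, including an edge paired with itself. Indeed, each $v(x,y)$ then lies on a coordinate axis, and all non-zero vectors at a given state lie on the same axis.

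Order the states row by row from south to north, and from west to east within each row. Say that an edge is owned by its earlier endpoint. Fix $x$, and assume the claim for all pairs of edges owned by states before $x$. Let $v_E,v_N,v_W,v_S$ be the values of $v$ on the four edges leaving $x$. The state $x$ owns the first two. The only previously owned edges that touch them are the west and south edges of $x$, and the south edge of $p=x+e_1$.

Equation \eqref{eq:bracket} for the pair $(x-e_1,p)$ has at most one term, so $[v_W,v_E]=0$. For each of the pairs $(x-e_2,p)$ and $(x,p-e_2)$ it has at most two terms, one of which vanishes by induction. Hence $[v_S,v_E]=0$, and $v_E$ also has zero bracket with the south edge of $p$. Since $v_N=-v_E-v_W-v_S$, it follows that $[v_W,v_N]=[v_S,v_N]=0$.

Consequently, $v_E+v_N=-v_W-v_S$ has zero bracket with both $v_E$ and $v_N$, and so
\[
[v_E,v_E]=-[v_E,v_N]=[v_N,v_N].
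\]
If one of these two edges is missing, the common value is zero. Otherwise, \eqref{eq:bracket} with $z=x$ gives $[v_E,v_E](1/\pi_{x+e_1}+1/\pi_{x+e_2})=0$, and it is zero again. This completes the induction.
\end{proof}

\subsection{Gridworlds without islands}

Given a base state $o$, the \emph{level} of a state is its distance from $o$, and a \emph{predecessor} is a neighbour of lower level. Levels of adjacent states differ by exactly one. A straight segment contained in $\Gamma$ is the unique shortest path between its endpoints. In particular, a state joined to $o$ by such a segment has only one predecessor.

A gridworld without islands is a squaregraph, i.e.\ a plane graph whose bounded faces are quadrilaterals and whose inner vertices have degree at least four. Squaregraphs are median graphs \citep[see][]{Bandelt2010}: for any three vertices, there is a unique vertex that lies on a shortest path between each two of them. Applying this to $o$ and two predecessors gives:
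\begin{itemize}
\item[(Q)] Two distinct predecessors of a state at level $m+1$ have a common neighbour at level $m-1$. These four states form a unit square.
\end{itemize}

\begin{lemma}
\label{lem:geometry}
Let $\Gamma$ have no islands.
\begin{enumerate}
\item If $xy$ and $x'y'$ are edges with $d(x,x')=d(y,y')=m$ and $d(x,y')=d(y,x')=m+1$, then $x'=x+mu$ and $y'=y+mu$ for a unit vector $u$ perpendicular to $xy$. The segments from $x$ to $x'$ and from $y$ to $y'$ lie in $\Gamma$.
\item If a cycle uses only the levels $m$ and $m+1$ around $o$, where $m\geq1$, then it contains the four states $o\pm me_1$, $o\pm me_2$. The segments from $o$ to these states lie in $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is trivial for $m=0$. For $m\geq1$, choose a neighbour $x''$ of $x'$ with $d(x,x'')=m-1$. Then $d(y,x'')=m$, so $x''$ and $y'$ are distinct predecessors of $x'$ for the base $y$. By (Q), they have a common neighbour $y''$ with $d(y,y'')=m-1$, and $d(x,y'')=m$ because $y''$ is adjacent to $y'$. The induction hypothesis applies to $x''y''$. The edge $x'y'$ is the opposite side of a unit square on $x''y''$, and it lies one step further from $xy$ since $d(x,x')=m$.

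For the second claim, note that the cycle alternates between the two levels. By (Q), at each state of level $m+1$ it turns around a unit square whose fourth corner has level $m-1$. That corner is joined to $o$ by a path avoiding the cycle, so the square lies on the same side of the cycle as $o$. If $o$ were outside, then half of the interior angles would equal $270^\circ$ and the others would be at least $90^\circ$. This is impossible, as the mean interior angle of a simple polygon is below $180^\circ$. Hence $o$ is inside. Since there are no islands, each of the four straight rays from $o$ stays in $\Gamma$ until it meets the cycle. The meeting point has only one predecessor, so its level is $m$.
\end{proof}

\subsection{Disjoint circulations always interact}

\begin{lemma}
\label{lem:interact}
Assume \textup{(H1)} or \textup{(H2)}. Let $A=B+C$, where $B$ and $C$ are non-zero circulations whose supports $U$ and $V$ are at distance $k\geq1$. Then there are $x\in U$ and $w\in V$ such that
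\[
d(x,w)=k+2\qquad\text{and}\qquad(BS^kC+CS^kB)(x,w)=(BS^kC)(x,w)\neq0 .
\]
\end{lemma}

\begin{proof}
Row $x$ of $C$ vanishes for $x\in U$, which gives the stated equality. For $y\in U$ and $z\in V$, the entry $S^k(y,z)$ is positive if $d(y,z)=k$ and is zero otherwise.

Assume first (H2). Take a path of length $k$ from $y\in U$ to $z\in V$. None of its edges carries a current, so none lies on a cycle. Extend it by a $B$-edge $xy$ and a $C$-edge $zw$. The result is the unique shortest path from $x$ to $w$, and so $(BS^kC)(x,w)=B(x,y)S^k(y,z)C(z,w)\neq0$.

Now assume (H1). For $x\in U$ and $z\in V$, put
\[
f_x(z)=\sum_yB(x,y)S^k(y,z).
\]
If $f_x(z)\neq0$, then there is a $B$-edge $xy$ with $d(y,z)=k$, and therefore $d(x,z)=k+1$.

\emph{Step 1: some $f_x$ is non-zero.} Suppose not. Fix $z\in V$ for which $Y=\{y\in U:d(y,z)=k\}$ is non-empty. Each $y\in Y$ lies on at least two $B$-edges. The other endpoint $x$ of such an edge is at distance $k+1$ from $z$, and $f_x(z)=0$ forces a $B$-edge from $x$ to a second element of $Y$. The $B$-edges meeting $Y$ thus form a graph of minimum degree at least two, which contains a cycle. By Lemma~\ref{lem:geometry}(2) with base $z$, all four neighbours of $z$ are within distance $k-1$ of $U$. None of them is in $V$, so $z$ lies on no $C$-edge, which is a contradiction.

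\emph{Step 2: following the cancellations.} Choose $x$ with $f_x\neq0$ and write $f=f_x$. Choose a $B$-edge $xy$ for which
\[
Z=\{z\in V:f(z)\neq0,\ d(y,z)=k\}
\]
is non-empty. Suppose that the lemma fails. Then
\begin{equation}
\label{eq:cancel}
\sum_{z\in V}f(z)C(z,w)=0\qquad\text{for all }w\in V\text{ with }d(x,w)=k+2 .
\end{equation}
Let $H$ be the graph formed by the $C$-edges that meet $Z$. The states of $Z$ have degree at least two in $H$, and all other states of $H$ are at distance $k+1$ from $y$. Call $z\in Z$ a \emph{pole} if it is joined to $y$ by a straight segment in $\Gamma$ perpendicular to $xy$. There are at most two poles.

Let $w$ be a leaf of $H$, with neighbour $z\in Z$. Since $d(x,z)=k+1$, there are two cases.
\begin{itemize}
\item[(a)] $d(x,w)=k$. Lemma~\ref{lem:geometry}(1), applied to $xy$ and $wz$, shows that $z=y+ku$ is a pole and that $w=x+ku$.
\item[(b)] $d(x,w)=k+2$. By \eqref{eq:cancel}, there is another $C$-edge $z'w$ with $f(z')\neq0$, so that $d(x,z')=k+1$. As $w$ is a leaf, $z'\notin Z$, and hence $d(y,z')=k+2$. Lemma~\ref{lem:geometry}(1), applied to $xy$ and $z'w$, gives $w=y+(k+1)u$ and $z'=x+(k+1)u$. Thus $z=y+ku$ is again a pole. Moreover, $f(z')\neq0$ forces $x+u\in U$, because $x+u$ is the only neighbour of $x$ at distance $k$ from $z'$. Consequently $x+ku\notin V$.
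\end{itemize}
The last conclusion shows that (a) and (b) cannot both occur at the same pole. Leaves are therefore attached only to poles, with at most one leaf at each. After deleting the leaves, every state has degree at least two, except that the poles may have degree one. Hence $H$ contains either a cycle or a path between two distinct poles.

\emph{Step 3: both alternatives are impossible.} If $H$ contains a cycle, Lemma~\ref{lem:geometry}(2) with base $y$ puts all four neighbours of $y$ within distance $k-1$ of $V$. This contradicts $x\in U$.

Otherwise, close the path between the poles with the straight segment through $y$. The inner states of this segment are at distance less than $k$ from $y$, so the result is a simple cycle. One of the two rays from $y$ parallel to $xy$ enters its interior. As there are no islands, this ray stays in $\Gamma$ until it meets the path. For the base $y$, the meeting point has only one predecessor, whereas the states of the path at level $k+1$ have two. Its level is therefore $k$. Together with the two poles, this puts three neighbours of $y$ within distance $k-1$ of $V$, so they are not in $U$. Then $y$ lies on at most one $B$-edge, which is a contradiction.
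\end{proof}

\section{Gridworld theorems}

If $A'$ is a second circulation, put $B=(A+A')/2$ and $C=(A-A')/2$. Then $A=B+C$ and
\begin{equation}
\label{eq:BC}
AS^mA-A'S^mA'=2(BS^mC+CS^mB).
\end{equation}

\begin{lemma}
\label{lem:rigid}
Assume \textup{(H1)} or \textup{(H2)}. Let $A'$ be a circulation such that $(A'S^mA')(x,w)=(AS^mA)(x,w)$ whenever $m\geq0$ and $d(x,w)=m+2$. Then $A'=\pm A$.
\end{lemma}

\begin{proof}
By \eqref{eq:BC} with $m=0$ and Lemma~\ref{lem:parity}, one has $BC+CB=0$. By Lemma~\ref{lem:sweep}, the supports of $B$ and $C$ are disjoint. If both were non-empty, Lemma~\ref{lem:interact} would contradict the hypothesis. Hence $B=0$ or $C=0$.
\end{proof}

\subsection{Finitely many time-lags}
\label{app:lags}

\begin{proof}[Proof of Theorem~\ref{thm:lags}]
The case $\tau=1$ gives $Q_\add=S$. Hence $Q$ has stationary distribution $\pi$, and it is local because $0\leq Q(x,y)\leq2S(x,y)$. So $A'=Q-S$ is a circulation. By \eqref{eq:moments}, it satisfies the hypothesis of Lemma~\ref{lem:rigid}, and therefore $Q=S\pm A$.

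If only the time-lags $1$ and $2$ agree, then still $A'^2=A^2$, so $B$ and $C$ have disjoint supports by Lemma~\ref{lem:sweep}. When the $A$-edges form a connected graph, one of the supports must be empty.
\end{proof}

\subsection{A single discount factor}
\label{app:main}

The proof first treats bounded complex solutions as $\gamma\to0$, then shows that prescribing the diagonal forces boundedness, and finally passes to all but finitely many $\gamma$ by an algebraic argument. Assume (H1) or (H2) throughout. For $\gamma\in\mathbb C$, call a complex local matrix $Q$ a \emph{rival at $\gamma$} if $Q\one=Q^*\one=\one$, the matrices $I-\gamma P$ and $I-\gamma Q$ are invertible, and
\begin{equation}
\label{eq:rival}
\big((I-\gamma Q)^{-1}\big)_\add=\big((I-\gamma P)^{-1}\big)_\add,\qquad Q\notin\{P,P^*\}.
\end{equation}

\begin{lemma}
\label{lem:bounded}
There is no bounded sequence of rivals $Q_n$ at positive values $\gamma_n\to0$.
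\end{lemma}

\begin{proof}
Suppose there is. Write $Q_n=S_n+A_n$ with $S_n=(Q_n)_\add$, so that $S_n$ is local and $A_n$ is a circulation. For large $n$, put $K=(I-\gamma_nS)^{-1}$ and $K_n=(I-\gamma_nS_n)^{-1}$, both of which tend to $I$. By \eqref{eq:inverse},
\begin{equation}
\label{eq:difference}
S_n-S=\gamma_n\,(AKA-A_nK_nA_n).
\end{equation}
In particular $S_n\to S$. As the left-hand side is local,
\begin{equation}
\label{eq:far}
(A_nK_nA_n)(x,w)=(AKA)(x,w)\qquad\text{whenever }d(x,w)\geq2 .
\end{equation}
Pass to a subsequence with $A_n\to A'$. If $d(x,w)=m+2$, the terms of order below $m$ in the Neumann series of $K$ and $K_n$ do not contribute to \eqref{eq:far}. Dividing by $\gamma_n^m$ and taking the limit gives $(A'S^mA')(x,w)=(AS^mA)(x,w)$. By Lemma~\ref{lem:rigid}, $A'=\pm A$. Replacing $Q_n$ by $Q_n^*$ if necessary, one can assume that $\varepsilon_n=\|A_n-A\|\to0$.

Since $\|K_n-K\|=O(\gamma_n\|S_n-S\|)$, equation \eqref{eq:difference} gives $\|S_n-S\|=O(\gamma_n\varepsilon_n)$. Thus $\varepsilon_n>0$, because $Q_n\neq P$. Along a further subsequence, $X_n=(A_n-A)/\varepsilon_n$ converges to a circulation $X\neq0$, and
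\[
\frac{A_nK_nA_n-AKA}{\varepsilon_n}=X_nKA+AKX_n+O(\varepsilon_n+\gamma_n^2)\longrightarrow XA+AX .
\]
By \eqref{eq:far} and Lemma~\ref{lem:parity}, $XA+AX=0$. By Lemma~\ref{lem:sweep}, the supports of $X$ and $A$ are disjoint.

Now let $x,w\in\supp X$ with $d(x,w)=2$. Row $x$ and column $w$ of $A$ vanish, so \eqref{eq:far} reduces to $\varepsilon_n^2(X_nK_nX_n)(x,w)=0$. Hence $X^2(x,w)=0$, and this also holds if $x$ or $w$ lies outside $\supp X$. Lemma~\ref{lem:parity} gives $X^2=0$. Lemma~\ref{lem:sweep} with $B=C=X$ then gives $X=0$, which is a contradiction.
\end{proof}

\begin{lemma}
\label{lem:diagonal}
Any sequence of rivals $Q_n$ at positive values $\gamma_n\to0$, each having the same diagonal as $P$, is bounded.
\end{lemma}

\begin{proof}
Drop the index $n$, and put $T=\gamma Q$ and $H=M_\add(\gamma)=I+\gamma S+O(\gamma^2)$. Equation \eqref{eq:rival} gives
\begin{equation}
\label{eq:quadratic}
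(I-T)H(I-T^*)=I-T_\add=(I-T^*)H(I-T).
\end{equation}
It is shown by induction, in the order used in Lemma~\ref{lem:sweep}, that row $x$ of both $T$ and $T^*$ is $O(\gamma)$.

For a state $y$ before $x$, the induction hypothesis gives $T(x,y)=\pi_yT^*(y,x)/\pi_x=O(\gamma)$. Also, $T(x,x)=\gamma P(x,x)$, and row $x$ sums to $\gamma$. If $x$ has at most one later neighbour, this bounds the row. Otherwise it has exactly two, $p$ and $q$, and $T(x,p)=t$ and $T(x,q)=-t+O(\gamma)$ for some $t\in\mathbb C$. Put $r=|t|+\gamma$. Then
\begin{align*}
H(x,x)&=1+T(x,x)+O(\gamma^2),\\
(TH)(x,x)=(HT^*)(x,x)&=T(x,x)+O(\gamma r),\\
(THT^*)(x,x)&=\pi_x\big(\pi_p^{-1}+\pi_q^{-1}\big)\,t^2+O(\gamma r+\gamma r^2).
\end{align*}
Inserting these into the $(x,x)$ entry of the first equation in \eqref{eq:quadratic} gives $|t|^2=O(\gamma r+\gamma r^2)$. Hence $r^2=O(\gamma r+\gamma r^2)$, and so $r=O(\gamma)$. The second equation in \eqref{eq:quadratic} gives the same bound for $T^*$.
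\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A chain $Q\notin\{P,P^*\}$ as in the theorem has stationary distribution $\pi$, so it is a rival at $\gamma$. Stochastic matrices are bounded, so Lemma~\ref{lem:bounded} provides $\gamma_0$.

The pairs $(\gamma,Q)$ such that $Q$ is a rival at $\gamma$ with the same diagonal as $P$ are described by finitely many polynomial equations and inequations over $\mathbb C$. They therefore form a constructible set. By Chevalley's theorem, a projection of a constructible set is constructible, so the set of the corresponding $\gamma\in\mathbb C$ is either finite or has finite complement. In the latter case it would contain positive values $\gamma_n\to0$, which Lemmas~\ref{lem:bounded} and~\ref{lem:diagonal} exclude. It is thus finite, and $F$ can be taken to be its intersection with $(0,1)$.
\end{proof}

\subsection{The symmetrized SR}
\label{app:notSR}

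\begin{proof}[Proof of Theorem~\ref{thm:notSR}]
The two groups of edges define circulations with $A=B+C$, whose supports $U$ and $V$ are at distance $k\geq2$. Let $K=(I-\gamma S)^{-1}$. The matrix $BKC$ vanishes outside $U\times V$, and by \eqref{eq:inverse} the entries of $M_\add(\gamma)^{-1}$ on $U\times V$ are those of $-\gamma^2BKC$.

The inverse of an SR matrix has non-positive off-diagonal entries. So if $M_\add(\gamma)$ is an SR, then $BKC$ has non-negative entries, and $BKC\one=0$ forces $BKC=0$. However, for the states $x,w$ of Lemma~\ref{lem:interact},
\[
(BKC)(x,w)=\gamma^k(BS^kC)(x,w)+O(\gamma^{k+1})
\]
is a non-zero rational function of $\gamma$, which has only finitely many zeros.
\end{proof}

\section{Continuous arenas}
\label{app:diffusion}

\begin{proof}[Proof of Theorem~\ref{thm:diffusion}]
Define operators from $H^1=H^1(\Omega)$ to its dual $(H^1)'$ by the bilinear pairings
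\[
\langle Zf,g\rangle=\int_\Omega\pi\,(\lambda fg+a\nabla f\cdot\nabla g),\qquad
\langle Jf,g\rangle=\int_\Omega(j\cdot\nabla f)\,g=-\int_\Omega f\,(j\cdot\nabla g),
\]
and define $Z'$ and $J'$ likewise. By the Lax--Milgram theorem, $Z$ and $Z\pm J$ are invertible. One has $Mf=(Z-J)^{-1}(\pi f)$ and $M^*f=(Z+J)^{-1}(\pi f)$. Since $L^2$ is dense in $(H^1)'$, the calculation leading to \eqref{eq:inverse} turns the hypothesis into
\begin{equation}
\label{eq:operators}
Z-JZ^{-1}J=Z'-J'Z'^{-1}J' .
\end{equation}

\emph{Step 1: local information.} Let $f_n=\chi e^{in\xi\cdot x}$, with $\xi\in\mathbb R^2\setminus\{0\}$ and a real $\chi\in C_c^\infty(\Omega)$. Applying the left-hand side of \eqref{eq:operators} to $f_n$ and pairing with $\bar f_n$ gives
\begin{equation}
\label{eq:tested}
\langle Zf_n,\bar f_n\rangle+\langle J\bar f_n,Z^{-1}Jf_n\rangle .
\end{equation}
The second term is bounded, as $J$ is bounded from $L^2$ to $(H^1)'$. The first term is $n^2\int\pi(\xi\cdot a\xi)\chi^2+O(1)$. Since $\chi$ and $\xi$ are arbitrary, $a'=a$, and so $Z'=Z$.

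Next, let $g_n=i(j\cdot\xi)f_n/(n\pi\,\xi\cdot a\xi)$. Direct differentiation gives $Zg_n-Jf_n=(r_0+r_1/n)e^{in\xi\cdot x}$ with fixed $r_0,r_1\in C_c^\infty(\Omega)$, which tends to zero in $(H^1)'$. Thus $Z^{-1}Jf_n-g_n\to0$ in $H^1$, and the second term of \eqref{eq:tested} tends to
\[
\int_\Omega\frac{(j\cdot\xi)^2}{\pi\,\xi\cdot a\xi}\,\chi^2 .
\]
It follows that $(j'\cdot\xi)^2=(j\cdot\xi)^2$ for all $\xi$, i.e.\ $j'(x)=\pm j(x)$ at each point $x$.

\emph{Step 2: the sign is global.} The fields $b=(j+j')/2$ and $c=(j-j')/2$ are smooth, divergence-free, and tangent to the boundary. By Step 1, the open subsets $U=\{b\neq0\}$ and $V=\{c\neq0\}$ of $\Omega$ are disjoint. Suppose that both are non-empty. With $B=b\cdot\nabla$ and $C=c\cdot\nabla$, equation \eqref{eq:operators} becomes $BZ^{-1}C+CZ^{-1}B=0$. For $f\in C_c^\infty(V)$ one has $Bf=0$, and therefore $BZ^{-1}Cf=0$.

Let $G(x,y)$ be the Green function of $Z$, which is symmetric and smooth for $x\neq y$. For $y\in V$, define a distribution $w_y$ by $\langle w_y,\varphi\rangle=c(y)\cdot\nabla(Z^{-1}\varphi)(y)$. It equals $c(y)\cdot\nabla_yG(x,y)$ for $x\neq y$. Integrating by parts in the identity $BZ^{-1}Cf=0$, and regarding $Z$ as a differential operator, one obtains
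\begin{equation}
\label{eq:dipole}
b\cdot\nabla w_y=0\quad\text{in }U,\qquad\qquad Zw_y=-c(y)\cdot\nabla\delta_y\quad\text{in }\Omega .
\end{equation}

As $b$ is divergence-free and tangent to $\partial\Omega$, it has a smooth stream function $\psi$, i.e.\ $b=\nabla^\perp\psi$, which is constant on each boundary component. The function $\psi$ is not constant, so by Sard's theorem it attains a regular value that differs from its boundary values. A component of this level set is a closed curve in $U$. The nearby level curves fill a closed annulus $\mathcal A\subset U$ bounded by two of them. By \eqref{eq:dipole}, each $w_y$ is constant on each of the two boundary curves.

Choose three distinct points $y_1,y_2,y_3\in V$. Some non-trivial linear combination $w$ of the $w_{y_i}$ vanishes on both boundary curves. Since $Zw=0$ near $\mathcal A$ and $\lambda>0$, the maximum principle gives $w=0$ on $\mathcal A$. A solution of a second-order elliptic equation with smooth real coefficients that vanishes on an open subset of a connected domain vanishes identically \citep{Aronszajn1957}. Hence $w=0$ on $\Omega\setminus\{y_1,y_2,y_3\}$, so $w$ is a finite sum of point masses and their derivatives. By \eqref{eq:dipole}, $Zw$ is non-zero and has order one. But an elliptic operator of order two maps every non-zero distribution with finite support to a distribution of order at least two. This contradiction shows that $b=0$ or $c=0$.
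\end{proof}

\section{General Markov chains}
\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Suppose that the symmetrized powers agree. Then the stationary distributions agree, and by \eqref{eq:moments} one has $Q=S+A'$ with $A'^*=-A'$ and $A'S^kA'=AS^kA$ for all $k\geq0$. Hence
\[
\langle S^kAf,S^lAg\rangle_\pi=\langle S^kA'f,S^lA'g\rangle_\pi\qquad\text{for all }f,g\text{ and }k,l\geq0 .
\]
The skew-adjoint matrices $A$ and $A'$ have the same square, and so the same range. The rule $S^kAf\mapsto S^kA'f$ therefore defines an orthogonal map of the $S$-invariant subspace $\sum_kS^k\operatorname{range}(A)$ onto itself. Extend it by the identity on the orthogonal complement, and call the result $O$. Then $OS=SO$ and $A'=OA$. Taking adjoints gives $A'=AO^{-1}$.

It follows that $h(O)A=Ah(O^{-1})$ for every polynomial $h$, and by interpolation for every function $h$ on the unit circle. Let $E=h(O)$ for $h$ the indicator of $\{-1\}$. Then $E$ is an orthogonal projection that commutes with $S$ and $A$. Let $V=h(O)$ for $h(e^{i\theta})=e^{i\theta/2}$ when $e^{i\theta}\neq-1$, using the principal argument, and $h(-1)=1$. Then $V$ is real and orthogonal, commutes with $S$ and $E$, and satisfies $VA=AV^{-1}$ and $V^2(I-2E)=O$. Therefore
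\[
V\big((I-E)P+EP^*\big)V^{-1}=S+V(I-2E)AV^{-1}=S+OA=Q .
\]

Conversely, suppose that \eqref{eq:normalform} holds. Since $E=E^*$, the projection $E$ commutes with $P^*$ as well, and hence with $S$ and $A$. Put $O=V^2(I-2E)$. Then $Q=S+A'$ with $A'=OA=AO^{-1}=-A'^*$, and $A'S^kA'=AO^{-1}S^kOA=AS^kA$. By \eqref{eq:moments}, the symmetrized powers agree.

Finally, \eqref{eq:normalform} shows that the SR of $Q$ is $V\big((I-E)M+EM^*\big)V^{-1}$. Neither orthogonal conjugation nor taking the adjoint of one real orthogonal block changes the eigenvalues or the singular values.
\end{proof}

\end{document}
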